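# Plan or Sink: A Fault-Tolerance Theorem for Algorithmic Collective Action with Noise and Multiple Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

A collective can steer a classifier by coordinating the data its members submit, but members make mistakes. Karan, Kalle, Vincent and Sundaram found experimentally that mistakes can cancel a twofold advantage in size. Can size always make up for noise, and at what rate? We study this question for learners that minimize cross-entropy and members whose labels flip with probability $\eta<1/2$. Under the standard signal-planting strategy, any positive noise rate can drive success from 1 to nearly 0 at every size. Our main result is that a collective that knows the learner can always overcome the noise. If $m$ perfect members can win $n$ decisions from a convex learner with unit margin, then
$$\frac{m}{1-2\eta}+\tilde O\!\left(\frac{n^{4/3}}{(1-2\eta)^2}\right)$$
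noisy members can win all of them with high probability, in one round. The bound does not depend on the dimension, the features, the regularizer or the other users' data. It covers any number of collectives with compatible goals. Its first term is optimal within a factor of four, and an overhead of order $n/(1-2\eta)^2$ is unavoidable. For arbitrary nonconvex architectures, the same construction produces a winning local minimum.

## 1 Introduction

Platforms train models on data supplied by their users, and organized users can exploit this to change the decisions made about them. Hardt et al. [HMMZ23] showed that a small collective can have a large effect when every member follows instructions. Real groups are less reliable, and the cost of coordinating them is a classical theme in the study of collective action [Ost90].

Karan et al. [KKVS25] brought this issue to the algorithmic setting. They treat erring members and rival groups as additional data distributions, and they bound success against nearly Bayes-optimal classifiers. In their experiments, errors that reach the labels do the most damage, and a small careful group can beat a careless one of twice the size. They identify the trade-off between recruitment and coordination as a central decision for organizers.

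A Bayes-optimal classifier decides each input separately, so a correct majority at an input is enough to win it. A trained model shares its parameters across inputs, so a wrong label on one input can cost the collective a different one. It is then unclear whether a goal that perfect members can reach is reachable by any number of imperfect ones.

In this work, we show that it is, provided the members are deployed with knowledge of the learner. The result is an analogue of von Neumann's theorem that reliable circuits can be built from unreliable gates [vN56]. Here, however, the collective has no control over the decoder, which is the platform's ordinary training procedure. We contribute the following.

**Size alone does not overcome noise.** For every $\eta>0$, there are one-parameter convex learners against which signal planting succeeds fully without noise and almost never with it. No plan chosen without knowledge of the learner guarantees success noticeably above $1/2$ (Theorem 1).

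**A fault-tolerance theorem.** Against every convex learner, a noiseless win can be converted into a noisy one. The size grows by the factor $1/(1-2\eta)$, plus an overhead that does not depend on the learner (Theorem 2). A version holds for every architecture (Theorem 3).

**Lower bounds.** Both the factor and an overhead are necessary. The guarantee does not extend to arbitrary errors in the features (Theorem 4).

We first set up the model, then state and discuss the results. The appendix contains the proofs.

## 2 Related Work

The signal-planting bounds of [HMMZ23] have been extended to finite samples [GBJ25], to noisy groups [KKVS25], and to many collectives with finite samples [BGR+26]. These results assume a nearly Bayes-optimal classifier. Interference between collectives in trained models is studied empirically in [KVKS25], and the role of the learning algorithm in [BFSS24]. Flynn et al. [FGKS26] analyze backdoors in high-dimensional linear models on Gaussian mixtures.

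For convex learners, optimality conditions have been used to construct training sets that induce a chosen model. This appears in collective action [HMMZ23], machine teaching [LZ16] and data poisoning [KSL22], and Suya et al. [SMS+21] give an online construction. None of these gives a finite-size guarantee when the chosen labels are randomly flipped. Devidze et al. [DMH+20] study a different imperfection, a teacher with inaccurate knowledge. To our knowledge, no general conversion of noiseless teaching sets into noise-tolerant ones was known for such learners.

We borrow three ideas. The first step in the proof of Theorem 2 is the Lagrange multiplier argument of the works above. Theorem 1 uses the mechanism by which random label noise defeats convex losses, discovered by Long and Servedio [LS10]. Fixing a constraint once a random solution reaches it is inspired by partial coloring in discrepancy theory [LM15, Rot17].

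## 3 Problem Formulation

We describe perfect collectives first and then add noise. Appendix A lists the notation.

### 3.1 Algorithmic Collective Action without Noise

A *target* is an input, typically carrying a collective's signal, together with the binary decision that the collective wants on it. There are $n$ targets. They may belong to different collectives, ask for different decisions, and concern different outputs of a multilabel model.

For a model $\theta\in\Theta$, the *score* $f_j(\theta)$ is the logit of the wanted decision on target $j$. The model *accepts* $j$ if $f_j(\theta)>0$. The success rate $S$ is the fraction of targets accepted.

Member $i$ submits a target $j(i)$ with a label $Y_i\in\{0,1\}$, where 1 denotes the wanted decision. Write $\psi(t)=\log(1+e^t)$ and $\sigma=\psi'$. With $N$ members, the platform minimizes
$$G(\theta)=L(\theta)+\sum_{i=1}^N\big[\psi(f_{j(i)}(\theta))-Y_i f_{j(i)}(\theta)\big].$$
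The sum is the cross-entropy on the members' data. The function $L\ge0$ contains the regularizer and the total loss on all other data, including any fixed data from rival groups.

We assume that $\Theta$ is a Hausdorff space, that the $f_j$ are continuous, and that $L$ has compact sublevel sets. Then $G$ attains its minimum on every nonempty closed set. Every continuous network trained with weight decay meets these conditions.

The learner is *convex* if $\Theta$ is a convex subset of a topological vector space, $L$ is convex, and the $f_j$ are affine. Examples include ridge or lasso logistic regression on arbitrary features, kernel logistic regression, and the infinitely wide two-layer networks of [Bac17].

We say that **$m$ perfect members suffice** if there are weights $m_j\ge0$ with $\sum_jm_j\le m$ and a global minimizer $\theta^*$ of
$$L(\theta)+\sum_j m_j\,\psi(-f_j(\theta))$$
such that $f_j(\theta^*)\ge1$ for every $j$. This benchmark allows the best allocation of error-free members who submit the wanted label.

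### 3.2 Collective Action with Noise

A *plan* gives each member a target and an instructed label. Each label is then flipped independently with a known probability $\eta\in(0,1/2)$. The organizer cannot see or correct the flips, and the platform trains once. Put
$$\gamma=1-2\eta .$$

The *sync plan* spreads the members as evenly as possible over the targets and instructs all of them to submit 1. It is the feature-label strategy of [HMMZ23, KKVS25] for equally likely targets.

## 4 Noise and Success of Collective Action

Noisy members pull the score of their target toward $\log\frac{1-\eta}{\eta}$, even when it is already higher. Members placed on a comfortably won target therefore pull the model backward, and recruiting more of them strengthens this pull. The effect can be total (see Appendix B for the proof).

**Theorem 1 (Size alone is not enough).** *For every $\eta\in(0,1/2)$ and $\epsilon\in(0,1)$, there are a number $m$ and a finite family of one-parameter convex learners on common targets with these properties.*

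*(a) Without noise, the sync plan of any size $N\ge m$ gives every target a score of at least 1, against every learner in the family.*

*(b) With noise, the sync plan of any size has $\mathbb E S\le\epsilon$ against every learner in the family.*

*(c) With noise, every plan, of any size and possibly randomized, has $\mathbb ES\le\frac12+\epsilon$ against some learner in the family.*

Our main result shows that knowledge of the learner removes this obstacle (Appendices C and D). Throughout, $\beta\in(0,1)$ is a failure probability, $\kappa=\log(2n/\beta)$, and $C$ is an absolute constant. The parameter $s\ge0$ allows for inexact training and infiltrators, and may be set to zero.

**Theorem 2 (Fault tolerance for convex learners).** *Suppose the learner is convex and $m$ perfect members suffice. Then there is a plan of size*
$$N\le\frac m\gamma+C\kappa^3\left[\frac{n(\kappa+s)}{\gamma^2}+\Big(\frac n\gamma\Big)^{4/3}\right]$$
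*such that, with probability at least $1-\beta$, every model with $G(\theta)\le\min G+s$ accepts all $n$ targets. This remains true if an adversary sees the noisy labels and then changes up to $s/\gamma$ of them.*

The difficulty is that a small fluctuation in one score can be amplified without limit in another. An endangered target needs members of its own to steady it. But noisy members can hold a score only near zero, and bringing one score there can endanger others.

To resolve this, the organizer imagines walls that keep every score positive. Whenever the noisy model could reach a wall cheaply, that wall is replaced by a block of members centered on it. A new wall is placed slightly further out, and the next block there will be twice as large. A block costs nothing at its own center, so each replacement raises the optimal loss only slightly, however large the block is. This bounds the total size. When the process stops, every wall is expensive to reach, so removing the walls changes nothing.

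For linear models, the number of targets can be replaced by the dimension. This gives a guarantee for the usual success rate on infinite signal sets (Appendix G).

**Corollary 2.1 (Many collectives, arbitrary signal sets).** *Consider a convex learner on $\mathbb R^d$ with scores $f_0(x)+\langle\theta,\phi(x)\rangle$, and $K$ collectives, each with a distribution on its own signal set. Suppose $m$ error-free members, submitting the wanted labels on points of these sets, induce a model with score at least 1 throughout them. For $\delta\in(0,1)$, the size bound of Theorem 2 with $n=O(Kd\,\delta^{-1}\log(2/\delta))$ suffices to give every collective success rate at least $1-\delta$ under its distribution, with probability at least $1-\beta$.*

The construction also works without convexity. We say the collectives *hold a basin of depth $s$* if $G$ has a local minimizer $\hat\theta$ such that every model in its connected component of $\{G\le G(\hat\theta)+s\}$ accepts all targets (see Appendix E for the proof).

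**Theorem 3 (Fault tolerance for every architecture).** *For any learner, if $m$ perfect members suffice, there is a plan of size*
$$N\le C\kappa^3\,\frac{m+ns+n^2\kappa^4}{\gamma^2}$$
*that holds a basin of depth $s$ with probability at least $1-\beta$, even after $s/\gamma$ adversarial label changes.*

If the sublevel sets of $G$ are connected, this means that every model within $s$ of the global minimum accepts all targets. Connectedness of sublevel sets is studied for wide networks in [Ngu19].

The next result shows which parts of these guarantees cannot be improved (Appendix F).

**Theorem 4 (Limits of fault tolerance).** *Fix $\eta\in(0,1/2)$.*

*(a) For all $m,n\ge1$, there is a convex learner for which $m$ perfect members suffice, but every plan with $N\le m/(4\gamma)$ has $S=0$ with probability at least $1/9$.*

*(b) For all $n\ge2$, there is a convex learner for which one perfect member suffices, but every plan with $N\le(n-1)/(16\gamma^2)$ has $\mathbb ES\le1-\eta/16$.*

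*(c) There is a nonconvex learner with one target for which one perfect member suffices, but under every plan the global minimizer rejects the target with probability at least $\eta$.*

*(d) Suppose instead that each member independently submits a fixed stray example with probability $r\in(0,1)$. For some convex learner with one target and some stray example, one perfect member suffices, but every plan fails with probability at least $r$.*

For $\beta<\eta/16$ and $n\ge2$, parts (a) and (b) give the lower bound $\Omega(m/\gamma+n/\gamma^2)$. Theorem 2 with $s=0$ matches it up to logarithmic factors whenever $m\ge n^{3/2}$ or $\gamma\le n^{-1/2}$. This follows from $(n/\gamma)^{4/3}=(n^{3/2}/\gamma)^{2/3}(n/\gamma^2)^{1/3}$.

## 5 Discussion

### 5.1 Analysis on Multiple Collectives

Theorem 1 can be read with each target as a separate collective of equal size. Without noise, they all win. With arbitrarily small noise, all but at most one lose with high probability, although nobody opposes them. Interference between groups therefore need not indicate conflicting goals or identical signals.

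Theorem 2 shows that such interference is avoidable. Goals that perfect collectives can reach together with unit margin remain reachable under a joint plan. Each group submits only its own targets. The groups may have different known noise rates, with $\eta$ the largest.

### 5.2 Trade-offs on Size and Noise

For an informed collective facing a convex learner, $N$ noisy members are worth about $(1-2\eta)N$ perfect ones in the worst case, once the overhead is paid. In Corollary 2.1, the overhead does not grow with the number of users on the platform.

For example, doubling a group while its flip rate rises from 10% to 40% halves this effective size. This agrees in direction with the experiment of [KKVS25], although their errors also affected the features.

For an uninformed collective, no worst-case exchange rate exists. Approximate knowledge is enough, however. If the organizer's version of $L$ satisfies the hypotheses of Theorem 2 and is uniformly within $s/2$ of the true one, the guarantee applies to the true minimizer.

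### 5.3 Broader Impacts

Groups seeking recourse from a platform need not have highly reliable members. The same is true of attackers, so randomly flipping suspect labels is not by itself a defense against an informed poisoner.

### 5.4 Limitations and Future Work

We do not determine the exact dependence on $n$. For convex learners at a fixed noise rate, the overhead lies between $n$ and $n^{4/3}$, up to logarithms. The plans require a model of the learner, and we do not analyze the time needed to compute them or optimize the constants. Theorem 3 does not say that gradient descent finds the winning basin. Positive results for feature errors will need further assumptions, by Theorem 4(d). We also leave multiclass softmax outputs open.

## 6 Conclusion

Label noise can defeat signal planting at every size. Against any convex learner, however, an informed collective can reproduce a noiseless win by growing by the factor $1/(1-2\eta)$, plus an overhead independent of the learner. Whether recruitment can substitute for coordination thus depends on what the organizer knows about the model.

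## A Notation Table

| Symbol | Description |
|---|---|
| $n$, $f_j$ | Number of targets; score of target $j$ |
| $L$, $G$ | Platform's objective without and with the members' data |
| $\psi$, $\sigma$ | $\log(1+e^t)$ and its derivative |
| $m$, $N$ | Numbers of perfect and noisy members |
| $N_j$, $P_j$, $Q_j$ | Members at target $j$: total, with label 1, with label 0 |
| $\eta$, $\gamma$ | Flip probability; $1-2\eta$ |
| $\beta$, $\kappa$ | Failure probability; $\log(2n/\beta)$ |
| $s$ | Allowance for inexact training and infiltrators |
| $k_b$, $p_b$, $\xi_b$ | Size, center and label fluctuation of block $b$ |
| $I_\omega$ | Cost of reaching wall $\omega$ |

## B Proof of Theorem 1

Take $n\ge2/\epsilon$ and set
$$\rho=1+8/\eta,\qquad a_r=\rho^{\,n+1-r},\qquad u=\log(2n/\epsilon),\qquad F=1+u\sum_{r=1}^na_r .$$
The family has one learner for each ranking of the targets. It has $\Theta=\mathbb R$ and $L=F|\theta|$, and the target of rank $r$ has score $f_r=a_r(\theta-r)$. Indexing the counts by rank, for $\theta>0$ we have
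$$G'(\theta)=F+\sum_ra_r\big(Q_r-N_r\sigma(-f_r(\theta))\big).$$

**(a)** Without noise, $G'(n+1)\le F-\rho N_n\sigma(-\rho)$. This is negative for all large $N$. The minimizer then exceeds $n+1$, and every score is at least $\rho$.

**(b), (c)** Under any plan, each label is 0 with probability at least $\eta$. Hence $\mathbb Ee^{-Q_r}\le e^{-\eta N_r/2}$. By Markov's inequality and a union bound, with probability at least $1-\epsilon/2$,
$$Q_r\ge\eta N_r/2-u\quad\text{for all }r .$$

Assume this event, and let $j$ be a rank with $N_r\le2N_j$ for all $r$. At $\theta=j+\frac12$, every $r\le j$ has $\sigma(-f_r)\le e^{-\rho/2}\le\eta/4$. Therefore
$$G'(j+\tfrac12)\ge1+\frac\eta4\sum_{r\le j}a_rN_r-\sum_{r>j}a_rN_r\ge1+a_jN_j\Big(\frac\eta4-\frac2{\rho-1}\Big)=1 .$$
So at most $j$ targets are accepted.

For the sync plan with $N\ge n$, take $j=1$. If $N<n$, then all $N_r\le1$, and $G'(3/2)\ge F-\sum_ra_r>0$ directly. In both cases $\mathbb ES\le1/n+\epsilon/2\le\epsilon$.

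For an arbitrary plan, fix a target with the most members and choose the learner uniformly from the family. That target's rank $j$ is uniform, so $\mathbb ES\le\frac{n+1}{2n}+\frac\epsilon2\le\frac12+\epsilon$. Averaging covers randomized plans. ∎

## C Construction of the Plan

Theorems 2 and 3 share the following construction. Fix a threshold $A\ge1$ and set
$$\tau=\frac\gamma5,\qquad H=\lceil2\log_2n\rceil+15,\qquad h=\frac\tau{H+2},\qquad k=\Big\lceil\frac A{h^2}\Big\rceil .$$

By randomizing an instruction, we can make the submitted label equal 1 with any probability in $[\eta,1-\eta]$. We use independently randomized instructions. By averaging, some deterministic choice of instructions has at least the same success probability.

**Starting data.** We require a model $\theta^\circ$, numbers $\lambda_j\ge0$ and a constant $c$. With
$$L^\circ(\theta)=L(\theta)-\sum_j\lambda_j(f_j(\theta)-\tau)-c,$$
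they must satisfy:

- **(S1)** $f_j(\theta^\circ)\ge\tau$ for all $j$, with equality when $\lambda_j>0$.
- **(S2)** $L^\circ(\theta)\ge0$ whenever all scores are nonnegative.
- **(S3)** $L^\circ(\theta^\circ)\le nA$.

**Blocks.** A block $b$ is a group of $k_b$ members assigned to one target $j=j(b)$. It has a *center* $p_b=\tau+ih$ for an integer $i$, and a *level* $|i|\le H$.

- At level 0, put $k_b=\max\{k,\lceil12\lambda_j/(5\gamma)\rceil\}$ and $\lambda_b=\lambda_j$.
- At other levels, put $k_b=k2^{|i|}$ and $\lambda_b=0$.

Each member of $b$ submits 1 with probability $q_b=\sigma(p_b)+\lambda_b/k_b$. This is feasible. Indeed $0<p_b<2\tau$ and $\sigma(t)\le\frac12+\frac t4$ for $t\ge0$, so
$$\tfrac12\le q_b\le\tfrac12+\max\Big\{\frac\gamma{10},\ \frac\gamma{20}+\frac{5\gamma}{12}\Big\}\le1-\eta .$$

Let $\xi_b$ be the number of 1-labels in $b$ minus its mean, so $\mathbb E\xi_b^2\le k_b/4$. Define $D(t,p)=\psi(t)-\psi(p)-\sigma(p)(t-p)$. Every target with $\lambda_j>0$ will have its level-0 block. Expanding each block's cross-entropy then shows that, up to a term independent of $\theta$, $G$ equals
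$$V(\theta)=L^\circ(\theta)+\sum_b\Big[k_bD\big(f_{j(b)}(\theta),p_b\big)-\xi_b\big(f_{j(b)}(\theta)-p_b\big)\Big].\tag{1}$$
A block's term vanishes when the score equals its center, whatever its labels are. Also $\psi''\ge1/6$ on $[0,1]$, so $D(t,p)\ge(t-p)^2/12$ there.

**Walls.** Give each target an interval. A target without blocks has the interval $[\tau,\infty)$. Otherwise its centers will be consecutive points of $\tau+h\mathbb Z$ that include $\tau$. Its closed interval then extends one step $h$ beyond the extreme centers, and so lies in $(0,2\tau)$.

A *wall* $\omega=(j,p)$ is a finite endpoint $p$ of the interval of target $j$. There are at most $2n$ walls. Let $\mathcal R$ be the set of models whose scores all lie in their intervals, and let $\mathcal R_\omega=\{\theta\in\mathcal R:f_j(\theta)=p\}$. Define the random variables
$$Z=\min_{\mathcal R}V,\qquad I_\omega=\min_{\mathcal R_\omega}V-Z,$$
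with $I_\omega=\infty$ if $\mathcal R_\omega$ is empty.

**Procedure.** Begin with the level-0 blocks of the targets having $\lambda_j>0$. While some wall $\omega=(j,p)$ has $\mathbb EI_\omega\le A$, add the block with target $j$ and center $p$, and update the interval. Abort immediately after adding a block of level $H$.

The procedure uses only expectations, so the plan does not depend on the realized labels.

**Lemma 1.** *The procedure stops without aborting. For an absolute constant $C_0\ge1$, its plan has size*
$$N\le\frac{12}{5\gamma}\sum_j\lambda_j+C_0\frac{nH^3A}{\gamma^2}.$$

*Proof.* At most $n(2H+1)\le3nH$ blocks are created. Initially $\theta^\circ\in\mathcal R$, and $Z\le V(\theta^\circ)\le nA$ by (S1) and (S3).

When a block is added at $\omega$, the new region contains the old, nonempty set $\mathcal R_\omega$. The new term in (1) vanishes on that set. Hence $Z_{\rm new}\le Z+I_\omega$ for every outcome of the labels. At the end, aborted or not,
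$$\mathbb EZ\le nA+3nHA\le4nHA.\tag{2}$$

For a lower bound, use (S2) and the inequality
$$k_bt^2/12-\xi_bt\ge k_bt^2/24-6\xi_b^2/k_b .$$
They give
$$\mathbb EZ\ge\frac1{24}\sum_j\min_t\sum_{b:\,j(b)=j}k_b(t-p_b)^2-\frac92nH .$$
By (2), the sum over $j$ is at most $204nHA$.

Let $i_j$ be the highest level at a target $j$ that has blocks. If $i_j\ge1$, this target has two blocks of size at least $k2^{i_j-1}$ whose centers are $h$ apart. It therefore contributes at least $k2^{i_j}h^2/4$ to the sum. Since $kh^2\ge A$,
$$\sum_{j:\,i_j\ge1}2^{i_j}\le816\,nH.\tag{3}$$
As $H\le18n$, we have $816nH<2^{15}n^2\le2^H$. So no block has level $H$.

The blocks of positive level at target $j$ have at most $4k2^{i_j}$ members. Its level-0 block has at most $k+12\lambda_j/(5\gamma)$. By (3),
$$N\le\frac{12}{5\gamma}\sum_j\lambda_j+3265\,nHk .$$
Finally, $k\le2A/h^2=50A(H+2)^2/\gamma^2$. ∎

At termination, $\mathbb EI_\omega>A$ for every wall. The next lemma removes the walls.

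**Lemma 2.** *Suppose the labels satisfy $I_\omega>2s$ for every wall. After any change of at most $s/\gamma$ labels, the collectives hold a basin of depth $s$.*

*Proof.* Changing a label at target $j$ adds $\pm f_j$ to the loss. On $\mathcal R$, this function varies by at most $2\tau\le\gamma$. The altered loss $G$ therefore satisfies
$$\min_{\mathcal R_\omega}G>\min_{\mathcal R}G+s\quad\text{for every }\omega .$$

Let $\hat\theta$ minimize $G$ on $\mathcal R$. Its score vector lies in the interior of the box formed by the intervals, so $\hat\theta$ is a local minimizer on $\Theta$.

Consider its connected component of $\{G\le G(\hat\theta)+s\}$. The image of this component under $(f_1,\dots,f_n)$ is connected and misses the boundary of the box. It thus stays inside the box, where all scores are positive. ∎

For each theorem, it remains to supply starting data and choose $A\ge4s$ so that every wall satisfies
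$$\Pr[I_\omega\le A/2]\le e^{-\kappa}=\frac\beta{2n}.\tag{4}$$
A union bound and Lemma 2 then give the basin with probability at least $1-\beta$. Walls with $I_\omega=\infty$ satisfy (4) trivially, as do all walls when there are no members.

## D Proof of Theorem 2

**Starting data.** Let $\theta^\circ$ minimize $L$ subject to $f_j\ge\tau$ for all $j$, and put $c=L(\theta^\circ)$. The model $\theta^*$ satisfies these constraints strictly. By Slater's theorem, there are multipliers $\lambda_j\ge0$ such that (S1) holds, $L^\circ\ge0$ everywhere, and $L^\circ(\theta^\circ)=0$. Thus (S2) and (S3) hold too.

Write $f_j^*=f_j(\theta^*)$. From $L^\circ(\theta^*)\ge0$ and $\tau\le1/5$,
$$\tfrac45\sum_j\lambda_j\le L(\theta^*)-L(\theta^\circ).$$
Optimality of $\theta^*$ along the segment toward $\theta^\circ$, with convexity of $L$, gives
$$L(\theta^*)-L(\theta^\circ)\le\sum_jm_j\sigma(-f_j^*)\big(f_j^*-f_j(\theta^\circ)\big)\le\frac m3 .$$
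The last step uses $f_j(\theta^\circ)\ge0$ and $1+e^t\ge2+t+t^2/2\ge3t$ for $t\ge0$. Hence $\sum_j\lambda_j\le5m/12$, and the first term in Lemma 1 is at most $m/\gamma$.

Choose
$$A=4s+384\kappa+7(\kappa nh^2)^{1/3}.$$
Since $H=O(\kappa)$, Lemma 1 gives the stated size.

**The effect of one label.** Fix a wall with $\mathcal R_\omega\ne\emptyset$ and write $I=I_\omega$. The function $V-\frac1{12}\sum_jN_jf_j^2$ is convex on $\mathcal R$. Consequently, if $\hat\theta$ minimizes $V$ on a convex set $\mathcal C\subseteq\mathcal R$, then
$$V(\theta)\ge V(\hat\theta)+\frac1{12}\sum_jN_j\big(f_j(\theta)-f_j(\hat\theta)\big)^2\qquad(\theta\in\mathcal C).\tag{5}$$

Flipping one label in a block $b$ at target $j$ adds $\pm(f_j-p_b)$ to $V$. By (5), the minimum over $\mathcal C$ changes by
$$\pm\big(f_j(\hat\theta)-p_b\big)-\zeta,\qquad0\le\zeta\le\max_t\big(t-N_jt^2/12\big)=3/N_j .$$

Apply this to $\mathcal R$ and $\mathcal R_\omega$, with minimizers $\hat\theta$ and $\hat\theta_\omega$. Let $I^{(i)}$ be the value of $I$ after flipping the label of member $i$, who is at target $j$. Then
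$$|I^{(i)}-I|\le|f_j(\hat\theta_\omega)-f_j(\hat\theta)|+3/N_j .$$
Square and sum over the members. Use (5) with $\mathcal C=\mathcal R$ and $\theta=\hat\theta_\omega$, and note that every nonzero $N_j$ is at least $k$. For every outcome of the labels, we obtain
$$\sum_i(I^{(i)}-I)^2\le24I+18n/k.\tag{6}$$

**Concentration.** We use the modified logarithmic Sobolev inequality [BLM13, Theorem 6.6]. It says that if $X$ is a bounded function of independent variables, and $X_i$ does not depend on the $i$th variable, then
$$\operatorname{Ent}(e^{tX})\le\sum_i\mathbb E\big[e^{tX}\varphi(-t(X-X_i))\big].$$
Here $\varphi(x)=e^x-x-1$ and $\operatorname{Ent}(W)=\mathbb E[W\log W]-\mathbb EW\log\mathbb EW$.

Take $X=-I$ and $t>0$, and let $X_i$ be the minimum of $X$ over the $i$th label. Put $\mu=\mathbb EI$ and $v=24\mu+18n/k$. Since $\varphi(-x)\le x^2/2$ for $x\ge0$, inequality (6) yields
$$\operatorname{Ent}(e^{-tI})\le\frac{t^2}2\,\mathbb E\big[(24I+18n/k)e^{-tI}\big]\le\frac{t^2v}2\,\mathbb Ee^{-tI}.$$
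The second step holds because $I$ and $e^{-tI}$ have nonpositive covariance.

Equivalently, the derivative of $t^{-1}\log\mathbb Ee^{-tI}$ is at most $v/2$. Integrating from 0 gives $\mathbb Ee^{t(\mu-I)}\le e^{t^2v/2}$. Markov's inequality then gives
$$\Pr[I\le\mu/2]\le e^{-\mu^2/(8v)}.$$

Since $\mu>A\ge384\kappa$, we have $24\mu\le\mu^2/(16\kappa)$. Since $A^3\ge343\kappa nh^2$,
$$\frac{18n}k\le\frac{18nh^2}A\le\frac{18A^2}{343\kappa}\le\frac{\mu^2}{16\kappa}.$$
Thus $v\le\mu^2/(8\kappa)$, which proves (4).

The sublevel sets of a convex loss are connected. So the basin contains every model within $s$ of the global minimum. ∎

## E Proof of Theorem 3

Take $\theta^\circ=\theta^*$ and all $\lambda_j=0$. Let $c$ be the minimum of $L$ over models with nonnegative scores, attained at $\theta_0$. Conditions (S1) and (S2) are immediate. By global optimality of $\theta^*$,
$$L(\theta^*)\le L(\theta_0)+\sum_jm_j\psi(-f_j(\theta_0))\le c+m\log2 .$$
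So (S3) holds for
$$A=m/n+4s+2C_0nH^3\kappa .$$
Lemma 1 gives $N\gamma^2\le C_0nH^3A$, which implies the stated size.

Flipping one label changes $V$ by a function whose values on $\mathcal R$ lie in an interval of length at most $\gamma$. Both minima in $I_\omega$ shift by amounts in that interval, so $I_\omega$ changes by at most $\gamma$. McDiarmid's inequality [BLM13, Theorem 6.2] gives $\Pr[I_\omega\le\mathbb EI_\omega-t]\le e^{-2t^2/(N\gamma^2)}$. Hence
$$\Pr[I_\omega\le A/2]\le\exp\Big(-\frac{A^2}{2N\gamma^2}\Big)\le\exp\Big(-\frac A{2C_0nH^3}\Big)\le e^{-\kappa}.$$
This proves (4). ∎

## F Proof of Theorem 4

It is enough to consider deterministic plans. We use two elementary facts.

**(F1)** *Among at most $1/(8\gamma^2)$ members, the 1-labels fail to form a strict majority with probability at least $1/4$.* Each label has relative entropy at most $\gamma^2$ from a fair bit. By Pinsker's inequality, the labels are jointly within total variation $1/4$ of fair bits. For fair bits, the probability is at least $1/2$.

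**(F2)** *If $X\sim\mathrm{Bin}(N,r)$, then $\Pr[X\ge rN/4]\ge r$.* The case $N=0$ is trivial. If $1\le N\le4/r$, one success suffices. If $N>4/r$, Chebyshev's inequality bounds the complementary probability by $16(1-r)/(9rN)\le1-r$.

**(a)** Let every target have score $\theta\in\mathbb R$, and let $L=F|\theta|$ with $F=m/(1+e)$. With $m$ perfect members, the minimizer is 1.

Let $P$ and $Q$ be the total numbers of 1-labels and 0-labels. A positive minimizer requires $P-Q\ge2F>2\gamma N$. If $N\gamma^2\le1/8$, apply (F1). Otherwise, note that $P-Q$ has mean at most $\gamma N$ and variance at most $N$. Cantelli's inequality bounds the probability of success by $1/(1+N\gamma^2)\le8/9$.

**(b)** Let $\Theta=\mathbb R^n$, $a=\gamma^2/n$ and $\lambda=\sigma(-2/a)$. Set
$$L=\lambda\|\theta\|_1,\qquad f_1=\theta_1,\qquad f_j=\theta_j+a\theta_1-1\quad(j\ge2).$$
One perfect member at target 1 induces $\theta=(2/a,0,\dots,0)$, where all scores are at least 1.

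At a minimizer under a noisy plan, put $g_j=P_j\sigma(-f_j)-Q_j\sigma(f_j)$. The optimality conditions are
$$g_j\in\lambda\,\partial|\theta_j|\quad(j\ge2),\qquad g_1+a\sum_{j\ge2}g_j\in\lambda\,\partial|\theta_1| .$$
If $\theta_1>0$, then $g_1\ge\lambda(1-a(n-1))>0$, so $P_1>Q_1e^{\theta_1}$.

Let $\mathcal E$ be the event that $P_1=0$ or $Q_1\ge1$. It has probability at least $\eta$. On $\mathcal E$, either $\theta_1\le0$ or $\theta_1<\log N$, so $a\theta_1\le1$. Accepting a target $j\ge2$ then requires $\theta_j>0$. This forces $g_j=\lambda>0$, and hence $P_j>Q_j$.

At least $(n-1)/2$ targets $j\ge2$ have $N_j\le1/(8\gamma^2)$. Their labels are independent of $\mathcal E$, so by (F1) each is rejected with probability at least $\eta/4$. Therefore $1-\mathbb ES\ge\eta(n-1)/(8n)\ge\eta/16$.

**(c)** Let $\Theta=\{0,1\}$, $L(\theta)=\theta/2$ and $f_1(\theta)=4\theta/\eta$. One perfect member suffices, because $\frac12+\psi(-8)<\log2$.

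Under any plan, $G(0)=N\log2$ and $G(1)\ge\frac12+4Q_1/\eta$. So the target is rejected when $Q_1\ge\eta N/4$. Since $Q_1$ stochastically dominates $\mathrm{Bin}(N,\eta)$, (F2) applies.

**(d)** Let $\Theta=\mathbb R$, $L=|\theta|/(1+e)$ and $f_1=\theta$. One perfect member induces $\theta=1$.

Give the stray example score $4\theta/r$ and label 0. If $X$ members submit it, the right derivative of the loss at 0 exceeds $2X/r-N/2$. So the target is rejected when $X\ge rN/4$, and (F2) applies. ∎

## G Extension to Many Collectives with Arbitrary Signal Sets

We prove Corollary 2.1. The rejection sets
$$\{x:f_0(x)+\langle\theta,\phi(x)\rangle\le0\}$$
are preimages of homogeneous halfspaces in $\mathbb R^{d+1}$, so they have VC dimension at most $d+1$. By the $\epsilon$-net theorem [BEHW89], each collective has $O(d\,\delta^{-1}\log(2/\delta))$ points in its signal set that meet every rejection set of probability greater than $\delta$. Take all these points as targets.

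Let $\theta^*$ be the model induced by the $m$ error-free members. The gradient of their total loss at $\theta^*$ is $m$ times a convex combination of single-example gradients in $\mathbb R^d$. By Carathéodory's theorem, at most $d+1$ of their points, with nonnegative weights summing to $m$, give the same gradient. By convexity, $\theta^*$ also minimizes the loss with these weighted points.

Add these points to the targets. There are now $O(Kd\,\delta^{-1}\log(2/\delta))$ targets, and $m$ perfect members suffice for them. Theorem 2 gives a plan under which all are accepted with probability at least $1-\beta$. On that event, the rejection set misses every collective's net, so each collective has success rate at least $1-\delta$. ∎
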